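# A 7/2 power law for the worst-case path following error of a rate-limited fixed-wing aircraft in balanced flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how accurately a fixed-wing aircraft can follow 3D paths without sideslip when its angular velocity is bounded by a large number $\Omega$ and its angular acceleration by $\Lambda\in[\Omega^2,\infty]$. We use the model of Kai, Hamel and Samson in still air, with the apparent thrust between two positive bounds and a desired speed above an explicit threshold. Over paths with bounded second and third derivatives, the optimal worst-case ultimate error has order $\Omega^{-7/2}+(\Omega\Lambda)^{-1}$. The lower bound holds on a single smooth path, for every controller. It is matched, from nearby initial positions and velocities, by an oscillatory feedback that needs no model of the side force and allows the required lift to vanish. If the attack angle must stay nonnegative, the optimal order is $\Omega^{-3}$.

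## 1 Introduction

An airplane normally turns by banking. In *balanced* flight, i.e. without sideslip, its plane of symmetry contains both the velocity and the force needed to follow the path. This makes the poorly known side force irrelevant, but it also ties the bank angle to the path. When the required lift passes close to zero, as it may in a loop or a steep climb, its direction can turn arbitrarily fast even though the path is very regular.

Kai, Hamel and Samson [1] designed a balanced flight controller for general 3D paths. They proved local exponential stability under two assumptions, the first of which, A1, keeps the required lift away from zero. Their analysis places no bound on the angular velocity. The same singularity occurs in the coordinated flight model of Hauser and Hindman [2]. Later studies avoid it at the planning stage or treat it by special rules [3, 4], or change the flat output and let the sideslip vary [5].

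Two other lines of work are related. The first concerns tracking through singularities. Willebeek-LeMair and Woolsey [6, 7] show that a steered unidirectional thruster cannot track all smooth references exactly, and they obtain practical tracking through free fall. Borisevich [8] crosses isolated decoupling singularities with bounded inputs. The second concerns the approximation of infeasible motions by oscillations [9, 10, 11], whose cost has been estimated sharply for driftless systems [12]. To our knowledge, none of these works gives the best accuracy of balanced flight at a given angular velocity.

The main contribution of this paper is the order of that accuracy. Under the assumptions of Section 2, and for large $\Omega$, it is

$$E(\Omega,\Lambda):=\Omega^{-7/2}+(\Omega\Lambda)^{-1}.\tag{1}$$

Thus A1 can be dropped at the price of an ultimate error of order $E$, and no balanced flight does better in the worst case.

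The exponent has a simple informal explanation. A roll maneuver lasts about $1/\Omega$, during which a lateral acceleration of order $1/\Omega$ may be missing. This suggests an error of order $\Omega^{-3}$. However, in-phase oscillations of the bank and attack angles with amplitude $\Omega^{-1/2}$ supply the missing acceleration on average, without any sideslip. Their frequency can reach $\Omega^{3/2}$, so they displace the aircraft by only $\Omega^{-1/2}\Omega^{-3}$.

Section 2 presents the model. Section 3 gives the lower bound and Section 4 the matching controller. Section 5 examines the sign of the attack angle and the tolerance on sideslip, and Section 6 concludes. All proofs are in the appendices.

## 2 Control model

### 2.1 Notation

- $(\imath_0,\jmath_0,k_0)$ is an inertial basis with $k_0$ pointing downward, and $g=g_0k_0$ is gravity.
- $p$ and $v=\dot p$ are the position and velocity of the center of mass, and $m$ is the mass. There is no wind.
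- $\mathcal B=(\imath,\jmath,k)$ is the body frame, with $\imath$ along the thrust and zero-lift direction and $\jmath$ along the wing. Its angular velocity is $\omega$.
- $v_2=v\cdot\jmath$ is the sideslip velocity and $\alpha=\arcsin(v\cdot k/|v|)$ is the attack angle.
- $\Pi_u$ is the orthogonal projection onto $u^\perp$, and $V>0$ is the desired speed.
- $c$, $C$ and the constants in $O(\cdot)$ are positive and may change from line to line. They depend on the aircraft and on fixed parameters, but never on $\Omega$, $\Lambda$ or time.

### 2.2 Aerodynamic forces and body dynamics

The aerodynamic force of [1] is

$$F_a=-\big(c_0(v\cdot\imath)\imath+\bar c_0(v\cdot k)k\big)|v|+v_2\,\mathcal O,\qquad \bar c_0=c_0+2c_1,$$

with $c_0,c_1>0$. We let the side force term $\mathcal O$ be any function of $(v,\mathcal B)$ that is $C^1$ for $v\ne0$. With the thrust $T\imath$, Newton's law reads

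$$\dot v=g-\kappa|v|v+\tau\imath+v_2\bar{\mathcal O},\qquad \frac{d}{dt}(\imath,\jmath,k)=\omega\times(\imath,\jmath,k).\tag{2}$$

Here $\kappa=\bar c_0/m$, $\bar{\mathcal O}=\mathcal O/m+\kappa|v|\jmath$, and

$$\tau=\big(T+2c_1(v\cdot\imath)|v|\big)/m$$

is the *apparent thrust*, denoted $\bar T/m$ in [1]. The inputs are $\tau$ and $\omega$. We assume throughout that

$$\kappa V^2>g_0.\tag{3}$$

This makes the second assumption of [1], A2, hold on every path. For the aircraft simulated in [1], $\kappa V^2\approx5g_0$.

### 2.3 Admissible flights

Fix $B>1$, and let $\Omega\ge1$ and $\Lambda\in[\Omega^2,\infty]$. A solution of (2) on $[0,\infty)$ is an *admissible flight* if, almost everywhere,

$$V/2\le|v|\le2V,\qquad 1/B\le\tau\le B,\qquad|\omega|\le\Omega,\qquad|\dot\omega|\le\Lambda.\tag{4}$$

The input $\tau$ need only be measurable. The input $\omega$ is Lipschitz if $\Lambda<\infty$ and measurable otherwise.

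The bounds on $\tau$ hold, for a suitable $B$, whenever $0\le T\le T_{\max}$ and $v\cdot\imath$ exceeds a positive constant. As in the theorems of [1], negative values of $T$ are not excluded. Since $\Lambda\ge\Omega^2$, Euler's equation makes the last bound equivalent to a torque bound, up to constant factors.

## 3 Lower bound

### 3.1 Objectives and useful relations

Given $M>0$, let $\mathcal P_M$ be the set of paths $\mathcal C$ with a $C^3$ arc length parametrization $q:\mathbb R\to\mathbb R^3$ such that $|q''|,|q'''|\le M$. Closed paths are included. The quantity to be minimized is

$$d_\infty=\limsup_{t\to\infty}\operatorname{dist}(p(t),\mathcal C).$$

As in [1], let $(u,\bar u,\bar{\bar u})$ be a parallel transport frame with $u=q'$. Write $X_\perp=(X\cdot\bar u,X\cdot\bar{\bar u})\in\mathbb R^2$ and $\gamma=(q'')_\perp$, so that $\bar u'=-\gamma_1u$ and $\bar{\bar u}'=-\gamma_2u$. Let $q(s)$ be the point closest to $p$, and set $y=(p-q(s))_\perp$. Then

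$$\dot y=v_\perp,\qquad\dot s=\frac{u\cdot v}{1-\gamma\cdot y}.\tag{5}$$

The *required lift*, per unit mass and including the normal part of the thrust, is

$$N=|v|^2\gamma-g_\perp .$$

Assumption A1 expresses that $N$ stays away from zero along the path when $|v|=V$.

**Proposition 1.** *Let $\mathcal C$ have bounded $q''$ and $q'''$, and suppose that the closest point is unique within a fixed distance of $\mathcal C$. Let an admissible flight satisfy $|y|\le\delta$ and $|v_2|\le b$ on $[t_1,\infty)$, with $\delta>0$ and $\Delta:=b+\sqrt\delta$ small enough. Then, on this half-line,*

$$\ddot y=\tau\imath_\perp-N+O(\Delta),\qquad\jmath_\perp\cdot\imath_\perp=O(\Delta),\qquad|\jmath_\perp|=1+O(\Delta),\tag{6}$$

$$|\dot y|\le C\sqrt\delta,\qquad|\dot s|=|v|+O(\delta),\qquad\Big|\frac{d\imath_\perp}{dt}\Big|+\Big|\frac{d\jmath_\perp}{dt}\Big|\le C\Omega,\qquad\Big|\frac{d^2\jmath_\perp}{dt^2}\Big|\le C\Lambda.\tag{7}$$

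### 3.2 Passage close to a zero-lift point

The difficult case is that in which $N$ misses zero by a distance $\sigma$ comparable to $1/\Omega$. We place the time origin at this passage.

**Proposition 2.** *For each $Q\ge1$ there are $\eta\in(0,1)$ and $c>0$ with the following property. In the situation of Proposition 1, assume that*

$$0<\sigma\le\min(\eta/\Omega,\eta^2),\qquad b\le\eta\sigma,\qquad\delta\le\sigma^3,\qquad t_1\le-3\sigma,$$

*and that*

$$|N(t)-tA_1-\sigma A_2|\le\eta\sigma\qquad\text{for }|t|\le3\sigma,\tag{8}$$

*where the $2\times2$ matrix $(A_1,A_2)$ and its inverse have norm at most $Q$. Then*

$$\delta\ge c\Big(\sigma^{7/2}+\frac{\sigma}{\Lambda+\sigma^{-2}}\Big).$$

*If also $\alpha\ge-\alpha_0$ for $|t|\le3\sigma$, with $\alpha_0\ge0$, then $\delta\ge c\,\sigma^4/(\sigma+\alpha_0)$.*

### 3.3 Application to particular curves

#### 3.3.1 Tilted loop

Let $\mathcal C_\sigma$ be a circle of fixed radius $R>V^2/g_0$ whose plane makes a small angle $\sigma>0$ with the vertical. Let $\vartheta=s/R$ be measured from the highest point. Take $\bar u$ pointing inward and $\bar{\bar u}$ along the upward normal to the plane. Then

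$$N=\big(|v|^2/R-g_0\cos\sigma\cos\vartheta,\;g_0\sin\sigma\big).\tag{9}$$

This circle satisfies both A1 and A2.

#### 3.3.2 Staircase climb

On a circle, the pilot can act on $N$ by changing speed. The next path removes this possibility.

For an integer $n\ne0$, let $1/\sigma_n$ be the largest power of two dividing $n$, and let $\sigma_0=1$. Choose a smooth function $\Sigma:\mathbb R\to[0,1]$, with all derivatives bounded, that equals $\sigma_n$ on $[2\pi n-1,2\pi n+1]$. Define $\mathcal C^*$ by

$$z\mapsto\ell\big((z-\sin z)\,\imath_0+\Sigma(z)(1-\cos z)\,\jmath_0-z\,k_0\big),\tag{10}$$

with $\ell$ large enough that $\mathcal C^*\in\mathcal P_M$. This path depends on neither $\Omega$ nor $\Lambda$.

**Theorem 1 (Lower bound).** *Fix $M$, $B$ and $R$. There are $c,\eta,\Omega_0>0$ such that, for $\Omega\ge\Omega_0$ and $\Lambda\in[\Omega^2,\infty]$, every admissible flight with $\limsup|v_2|\le c/\Omega$ satisfies*

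$$d_\infty\ge c\,E(\Omega,\Lambda)$$

*in each of the following cases:*

1. *the path is $\mathcal C^*$;*
2. *the path is $\mathcal C_{\eta/\Omega}$ and $\limsup\big||v|-V\big|\le c/\Omega$.*

*If moreover $\alpha\ge-\alpha_0$ for all large $t$, with $\alpha_0\ge0$, then in both cases*

$$d_\infty\ge\frac{c\,\Omega^{-3}}{1+\Omega\alpha_0}.\tag{11}$$

**Remark.** The theorem concerns flights, so it covers controllers that know the whole path and the side force. In particular, no admissible flight converges to $\mathcal C^*$ with vanishing sideslip, whatever the value of $\Omega$.

## 4 Control design

The controller has three stages: guidance, slow roll, and fast oscillation with attitude control. For a constant $K\ge1$ fixed in Appendix E, set

$$\epsilon=\frac K\Omega,\qquad\mu=\sqrt\epsilon,\qquad\nu=\min\Big(\epsilon^{-3/2},\frac{\sqrt\Lambda}{K\epsilon^{1/4}}\Big),\qquad h=\nu^{-4/5}.$$

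When $\epsilon\le1$, the inequality $\Lambda\ge\Omega^2$ gives

$$\epsilon^{-5/4}\le\nu\le\epsilon^{-3/2},\qquad\nu^{-1}\le h\le\epsilon,\qquad\mu\nu\le\epsilon^{-1},\qquad\epsilon^{-2}\le\mu\nu^2.\tag{12}$$

### 4.1 Guidance

Fix $\varrho\in C_c^\infty(\mathbb R)$ with integral one and vanishing first and second moments. The reference position is

$$r(t)=\int\varrho(z)\,q\big(V(t-hz)\big)\,dz.$$

Taylor's formula and differentiation of the kernel give

$$\Big|r^{(j)}-\frac{d^j}{dt^j}q(Vt)\Big|\le Ch^{3-j}\quad(0\le j\le2),\qquad|r^{(j)}|\le Ch^{3-j}\quad(3\le j\le12).\tag{13}$$

In this section $u=\dot r/|\dot r|$, and $u^\perp$ is identified with $\mathbb C$ through a parallel transport frame along $r$. With $e=p-r$, the correction $w$ is a filtered proportional-derivative term:

$$\Big(1+\frac{\varsigma}{k_p}\frac d{dt}\Big)^{10}w=-k_p^2e-k_p\dot e,\qquad w(0)=\dots=w^{(9)}(0)=0.\tag{14}$$

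The positive gains $\varsigma$ and $k_p$ do not depend on $\Omega$. Define $\lambda\in\mathbb R$ and the desired lift $N^*\in u^\perp$ by

$$\ddot r+w-g=\lambda\dot r+N^*.\tag{15}$$

### 4.2 Slow roll

The direction of $N^*$ may be undefined or may vary too fast, so we sample it. Let $t_n=n\epsilon$. Let $\psi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$.

Choose $\phi(0)$ with $N^*(0)\in\mathbb Re^{\mathrm i\phi(0)}$, and set $\varphi_0=0$. For $n\ge1$, choose any $\varphi_n\in[-\pi/2,\pi/2]$ such that $N^*(t_n)\in\mathbb Re^{\mathrm i(\phi(t_n)+\varphi_n)}$. On $[t_n,t_{n+1}]$ set

$$\phi(t)=\phi(t_n)+\varphi_n\,\psi\Big(\frac{t-t_n}\epsilon\Big),\qquad Z=Z_1+\mathrm iZ_2=N^*e^{-\mathrm i\phi}.\tag{16}$$

Thus $Z_2$ is the part of the desired lift that the bank angle $\phi$ cannot produce.

**Proposition 3.** *If $N^*$ is $C_1$-Lipschitz, then $|N^*||\varphi_n|\le C\epsilon$ and $|Z_2|\le C\epsilon$ on every interval $[t_n,t_{n+1}]$, with $C$ depending only on $C_1$.*

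### 4.3 Fast oscillation and attitude control

Let $\langle\cdot\rangle$ denote the mean over $\theta\in[0,2\pi]$. The Bessel values $J_0=J_0(\mu)$ and $J_1=J_1(\mu)$ satisfy

$$\langle e^{\mathrm i\mu\cos\theta}\rangle=J_0=1+O(\mu^2),\qquad\langle\cos\theta\,e^{\mathrm i\mu\cos\theta}\rangle=\mathrm iJ_1,\qquad J_1=\mu/2+O(\mu^3).$$

Define a unit vector of $u^\perp$ and a signed lift by

$$\hat n=e^{\mathrm i(\phi+\mu\cos\theta)},\qquad L=\frac{Z_1}{J_0}+\frac{Z_2}{J_1}\cos\theta.\tag{17}$$

Then $\langle L\hat n\rangle=N^*$ exactly. With $\theta=\nu t$, the apparent thrust and the desired frame $\bar{\mathcal B}$ are given by

$$F=(\lambda+\kappa|v|)v+L\hat n,\qquad\tau=|F|,\qquad\bar\imath=\frac F{|F|},\qquad\bar\jmath=\frac{v\times\hat n}{|v\times\hat n|},\qquad\bar k=\bar\imath\times\bar\jmath.\tag{18}$$

The vector $\bar\jmath$ is orthogonal to both $v$ and $F$, and nothing is divided by the lift. Finally we apply the attitude law of [1, Proposition 4],

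$$\omega=\bar\omega+\epsilon^{-1}\big(\imath\times\bar\imath+\jmath\times\bar\jmath+k\times\bar k\big),\tag{19}$$

where $\bar\omega$ is the angular velocity of $\bar{\mathcal B}$. Computing $\bar\omega$ requires the acceleration $\dot v$, which we assume measured. By (2), $\dot v$ does not depend on $\omega$, so there is no algebraic loop.

**Theorem 2 (Matching feedback).** *Assume (3) and fix $M$. There are positive constants $\varsigma,k_p,K,B_0,\rho,\Omega_0,c,C$ such that the following holds for all $B\ge B_0$, $\Omega\ge\Omega_0$, $\Lambda\in[\Omega^2,\infty]$ and $\mathcal C\in\mathcal P_M$. Suppose that*

$$|p(0)-q(0)|+|v(0)-Vq'(0)|\le\rho,$$

*and that the angle $\tilde\theta$ between $\mathcal B$ and $\bar{\mathcal B}$ is initially at most $3$ radians. Then (14)–(19) produce an admissible flight, and*

$$|p(t)-q(Vt)|\le Ce^{-ct}+CE(\Omega,\Lambda),$$

$$\big||v(t)|-V\big|\le Ce^{-ct}+C\Omega^{-7/4},\qquad|v_2(t)|\le C\tilde\theta(0)\,e^{-2t/\epsilon}.$$

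Combining the two theorems, for fixed $B\ge B_0$ and large $\Omega$,

$$cE(\Omega,\Lambda)\le\sup_{\mathcal C\in\mathcal P_M}\ \inf\ d_\infty\le CE(\Omega,\Lambda),\tag{20}$$

where the infimum is over admissible flights with $v_2\to0$. The order is $\Omega^{-3}$ when $\Lambda=\Omega^2$, and it is $\Omega^{-7/2}$ when $\Lambda\ge\Omega^{5/2}$.

## 5 Complementary issues

### 5.1 Nonnegative attack angle

The desired frame of [1] has $\bar\jmath$ directed along $v\times\bar\imath$, and hence a positive attack angle. By (11), flights with $\alpha\ge0$ cannot improve on $\Omega^{-3}$. This order is attained, at least in open loop.

**Proposition 4.** *Assume (3) and fix $M$. If $B$ and $\Omega$ are large enough, every $\mathcal C\in\mathcal P_M$ has an admissible flight with $\Lambda=\Omega^2$, $v_2\equiv0$, $\alpha>0$ and $|p(t)-q(Vt)|\le C\Omega^{-3}$.*

Inequality (11) also shows that the amplitude used in Section 4 is necessary. A balanced admissible flight with $d_\infty=O(\Omega^{-7/2})$ on $\mathcal C^*$ must reach $\alpha\le-c\Omega^{-1/2}$ at arbitrarily late times.

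### 5.2 Tolerance on sideslip

Theorem 1 allows a sideslip velocity of $c/\Omega$. This order cannot be increased.

**Proposition 5.** *Assume (3), fix $M$, and let $\mathcal O=-c_y|v|\jmath$ with $c_yV^2>mg_0$. If $B$ and $\Omega$ are large enough, every $C^4$ path in $\mathcal P_M$ with $|q^{(4)}|\le M$ has an admissible flight with $\Lambda=\Omega^2$, $p(t)=q(Vt)$ and $|v_2|\le C/\Omega$.*

## 6 Concluding remarks

Relation (20) measures how far the balanced flight approach of [1] can be extended once the angular velocity is bounded. All paths of $\mathcal P_M$ can be followed approximately, but convergence is lost on some, and the worst-case residual error has order (1).

The results are asymptotic in $\Omega$ and the constants have not been optimized. The controller is local in position and velocity, and it oscillates even where the lift is large. Its purpose is to establish the optimal order for model (2), which ignores stall and unsteady aerodynamics. It has not been simulated or flown.

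## Appendix A. Proof of Proposition 1

Differentiating (5) gives

$$\ddot y=(\dot v)_\perp-\dot s\,(u\cdot v)\gamma,\tag{A.1}$$

which is bounded by (2) and (4). Taylor's formula on $[t,t+\sqrt\delta]$ then yields $|\dot y|\le C\sqrt\delta$. Hence $(u\cdot v)^2=|v|^2-|\dot y|^2=|v|^2+O(\delta)$. It follows that $|\dot s|=|v|+O(\delta)$ and $\dot s\,(u\cdot v)=|v|^2+O(\delta)$. Inserting (2) in (A.1) gives the first relation of (6).

From $v_2=(\jmath\cdot u)(u\cdot v)+\jmath_\perp\cdot\dot y$ we get $\jmath\cdot u=O(\Delta)$. The other two relations of (6) follow from $\jmath\cdot\imath=0$ and $|\jmath|=1$.

Finally, $\gamma$ and $\gamma'$ are bounded, and so are $\dot s$ and $\ddot s$ by (5). The first two time derivatives of $\bar u$ and $\bar{\bar u}$ are therefore bounded. The remaining estimates in (7) follow from (2) and $\Lambda\ge\Omega^2\ge1$. $\square$

## Appendix B. Proof of Proposition 2

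The constants below may depend on $Q$ but not on $\eta$, which is taken small. On $[-3\sigma,3\sigma]$, the hypotheses and Proposition 1 give

$$\Delta\le2\eta\sigma,\qquad\ddot y=\tau\imath_\perp+O(\sigma),\qquad|\jmath_\perp(t)-\jmath_\perp(0)|\le C\eta.\tag{B.1}$$

**Step 1: the component along the wing.** Let $a_l=\jmath_\perp(0)\cdot A_l$, so that $|a_1|+|a_2|\ge c$. By (6), (8) and (B.1),

$$\jmath_\perp\cdot\ddot y=-(ta_1+\sigma a_2)+O(\eta\sigma).$$

On one of the intervals $[\sigma/2,\sigma]$ and $[-\sigma,-\sigma/2]$, call it $I$, we have $ta_1a_2\ge0$. There $\jmath_\perp\cdot\ddot y$ has constant sign and modulus at least $c\sigma$.

Take a smooth $\chi\ge0$ supported in $I$, with integral one and $|\chi^{(l)}|\le C\sigma^{-1-l}$ for $l\le2$. Integrating by parts,

$$c\sigma\le\Big|\int\chi\jmath_\perp\cdot\ddot y\Big|=\Big|\int\frac{d(\chi\jmath_\perp)}{dt}\cdot\dot y\Big|\le C\sigma^{-2}\int_I|\dot y|.\tag{B.2}$$

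If $\Lambda<\infty$, a second integration by parts gives $c\sigma\le C\delta(\sigma^{-2}+\Lambda)$. This proves $\delta\ge c\sigma/(\Lambda+\sigma^{-2})$.

**Step 2: interpolation.** Take a smooth $\chi_1$ with values in $[0,1]$, equal to one on $[-\sigma,\sigma]$, supported in $[-2\sigma,2\sigma]$, and with $|\ddot\chi_1|\le C\sigma^{-2}$. Set $Y=\sigma^{-1}\int\chi_1|\ddot y|$. By (B.2) and the Cauchy–Schwarz inequality,

$$c\sigma^5\le\int\chi_1|\dot y|^2=\frac12\int\ddot\chi_1|y|^2-\int\chi_1\,y\cdot\ddot y\le\frac{C\delta^2}\sigma+\delta\sigma Y.$$

Since $\delta\le\sigma^3$,

$$\delta\ge\frac{c\,\sigma^4}{\sigma+Y}.\tag{B.3}$$

**Step 3: the pitch rate limits $Y$.** To prove $\delta\ge c\sigma^{7/2}$ we may assume $\delta\le\sigma^{7/2}$. Fix $|t_*|\le2\sigma$ and write $\imath_\perp(t_*)=a\hat e$, with $a\ge0$ and $|\hat e|=1$. For $|t-t_*|\le\sigma^{3/2}$, (7) gives

$$\hat e\cdot\imath_\perp\ge a-C_2\sqrt\sigma$$

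with a constant $C_2$. Suppose that $a\ge C_2\sqrt\sigma$. Since $\tau\ge1/B$, (B.1) gives $\hat e\cdot\ddot y\ge(a-C_2\sqrt\sigma)/B-C\sigma$ on this interval. The second difference of $\hat e\cdot y$ at $t_*$ with step $\sigma^{3/2}$ is at most $4\delta$. Therefore

$$\sigma^3\big((a-C_2\sqrt\sigma)/B-C\sigma\big)\le4\sigma^{7/2}.$$

In all cases $a\le C\sqrt\sigma$. As $\tau\le B$, we obtain $Y\le C\sqrt\sigma$, and (B.3) gives $\delta\ge c\sigma^{7/2}$.

**Step 4: a lower limit on $\alpha$ also limits $Y$.** Let $u_+=\operatorname{sign}(u\cdot v)\,u=v/|v|+O(\Delta)$. The vector $\jmath^\dagger=(\jmath\times u_+)_\perp$ is $\jmath_\perp$ turned through a fixed right angle, and

$$\jmath^\dagger\cdot\imath_\perp=u_+\cdot k=\sin\alpha+O(\Delta)\ge-\alpha_0-C\sigma.$$

Hence

$$|\jmath_\perp||\imath_\perp|\le|\jmath^\dagger\cdot\imath_\perp|+|\jmath_\perp\cdot\imath_\perp|\le\jmath^\dagger(0)\cdot\imath_\perp+C\eta|\imath_\perp|+2\alpha_0+C\sigma.$$

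For small $\eta$ this gives $|\imath_\perp|\le2\jmath^\dagger(0)\cdot\imath_\perp+C(\alpha_0+\sigma)$. Multiplying by $\tau$ and using (B.1),

$$|\ddot y|\le2\jmath^\dagger(0)\cdot\ddot y+C(\alpha_0+\sigma).$$

Moreover $|\int\chi_1\ddot y|=|\int\ddot\chi_1y|\le C\sigma^2$. Thus $Y\le C(\alpha_0+\sigma)$, and (B.3) gives the last claim. $\square$

## Appendix C. Proof of Theorem 1

Proposition 1 applies to the circles with uniform constants. It also applies to $\mathcal C^*$. Indeed, this curve is a graph over the vertical axis with bounded slope and curvature, so the closest point is unique in a tube of fixed radius.

Consider a flight as in Proposition 1, with $\delta\le\sigma^3$. By (7), it travels indefinitely in one direction along the path. We first expand $N$ at suitable passages.

*Staircase.* Consider a point $z=2\pi n$ with $\sigma_n=\sigma$. Measure $s$ from it, and take $(\bar u,\bar{\bar u})=(\imath_0,\jmath_0)$ there. With $z'=z-2\pi n$, the tangent of (10) is nearby proportional to

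$$(1-\cos z')\,\imath_0+\sigma\sin z'\,\jmath_0-k_0.$$

Up to errors $O(s^2+\sigma^2)$, the frame is therefore constant, $g_\perp$ vanishes, and $\ell q''=(s/\ell)\imath_0+\sigma\jmath_0$. Thus

$$N=\frac{|v|^2}\ell\Big(\frac s\ell,\sigma\Big)+O(s^2+\sigma^2).$$

Place the time origin at $s=0$. Since $\dot v$ and $\ddot s$ are bounded, $N(t)=tA_1+\sigma A_2+O(\sigma^2)$ for $|t|\le3\sigma$, with

$$A_1=\frac{|v(0)|^2\dot s(0)}{\ell^2}(1,0),\qquad A_2=\frac{|v(0)|^2}\ell(0,1).$$

*Circle.* Assume also that $\big||v|-V\big|\le b$. Place the time origin at a passage through $\vartheta_\sigma=\arccos\big(V^2/(Rg_0\cos\sigma)\big)$. For small $\sigma$ we have $\sin\vartheta_\sigma\ge c$. By (9), $N(t)=tA_1+\sigma A_2+O(b+\sigma^2)$ for $|t|\le3\sigma$, with

$$A_1=\frac{g_0\dot s(0)\cos\sigma\sin\vartheta_\sigma}R(1,0),\qquad A_2=g_0(0,1).$$

In both cases $(A_1,A_2)$ and its inverse are bounded by a constant $Q$ independent of $\sigma$ and $\Omega$. Let $\eta$ be given by Proposition 2. For the circle take $\sigma=\eta/\Omega$. For the staircase take the power of two $\sigma\in(\eta/(2\Omega),\eta/\Omega]$. It equals $\sigma_n$ for infinitely many $n$ of each sign, so the passages above occur at arbitrarily late times.

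Set $b=2c_*/\Omega$. If the constant $c_*$ is small and $\Omega$ is large, then $b\le\eta\sigma$, $\sigma\le\eta^2$, and the expansions imply (8). We take the constant $c$ of the theorem at most $c_*$.

If $d_\infty\ge\sigma^3$, all claims hold because $E\le2\Omega^{-3}$. Otherwise apply Proposition 2, at a sufficiently late passage, with any $\delta\in(d_\infty,\sigma^3]$. Letting $\delta$ decrease to $d_\infty$ proves the theorem, since $\sigma$ is comparable to $1/\Omega$. $\square$

## Appendix D. Proof of Proposition 3

By construction, $N^*(t_n)\in\mathbb Re^{\mathrm i\phi(t_{n+1})}$ for all $n\ge0$. For $n\ge1$ this gives

$$|N^*(t_n)||\sin\varphi_n|=\big|\operatorname{Im}\big((N^*(t_n)-N^*(t_{n-1}))e^{-\mathrm i\phi(t_n)}\big)\big|\le C_1\epsilon.$$

Since $|\varphi_n|\le\frac\pi2|\sin\varphi_n|$ and $\varphi_0=0$, the first estimate follows from the Lipschitz bound. On $[t_n,t_{n+1}]$ we have $|\phi(t)-\phi(t_{n+1})|\le|\varphi_n|$. Hence

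$$|Z_2(t)|\le|N^*(t)-N^*(t_n)|+|N^*(t_n)||\varphi_n|\le C\epsilon.\qquad\square$$

## Appendix E. Proof of Theorem 2

Until the last step, we use only (12) and the smallness of $\epsilon$, so the constants do not depend on $K$.

**Step 1: error equations.** Set $f(t,\theta)=L\hat n-N^*$, regarded as a vector of $\mathbb R^3$. It has zero mean in $\theta$. Set also

$$d=\tau(\imath-\bar\imath)+\big(v\cdot(\jmath-\bar\jmath)\big)\bar{\mathcal O}.$$

By (2), (15) and (18),

$$\ddot e=w+\lambda\dot e+f(t,\nu t)+d.$$

For $x=(e,\dot e/k_p,w/k_p^2,\dots,w^{(9)}/k_p^{11})$, this equation and (14) read

$$\dot x=H(t)x+D\big(f(t,\nu t)+d\big),\qquad H=k_pH_0+\lambda H_1.\tag{E.1}$$

Here $H_1$ projects onto the second block, and $D$ inserts $1/k_p$ times its argument in that block.

The eigenvalues of $H_0$ are the roots of $z^2(1+\varsigma z)^{10}+z+1$. As $\varsigma\to0$, two roots tend to those of $z^2+z+1$, and the other ten, multiplied by $\varsigma$, tend to $-1$. Fix $\varsigma$ so that $H_0$ is Hurwitz, and let $P>0$ solve $PH_0+H_0^\top P=-I$.

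If $|w|\le1$, then $|\lambda|\le\lambda_0:=2(V^2M+g_0+2)/V$. Fix $k_p\ge1+2\lambda_0\|P\|$. As long as $|w|\le1$ we have $PH+H^\top P\le-I$, so the transition matrix of $H$ from $t'$ to $t\ge t'$ is bounded by $C_0e^{-c(t-t')}$.

By (13), $\ddot r\cdot u=O(h)$. For small $x$, therefore,

$$F\cdot u=\kappa V^2-g\cdot u+O(h+|x|).$$

By (3), we can fix $\rho_1>0$ such that $|x|\le\rho_1$ implies

$$|w|\le1,\qquad|v|\le2V,\qquad|v\times\hat n|\ge v\cdot u\ge V/2,\qquad F\cdot u\ge(\kappa V^2-g_0)/2.\tag{E.2}$$

In this region, between sampling times, the closed loop is a differential equation with a locally Lipschitz right-hand side. We work on the maximal interval on which $|x|<\rho_1$, and regard all quantities as functions of time along the solution.

**Step 2: size of $f$ and $d$.** Call $X(t)$ *slow* if $|X|\le C$ and $|X^{(j)}|\le Ch^{1-j}$ for $1\le j\le10$. This property is preserved by products and by smooth maps on compact sets.

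The functions $\dot r$ and $\ddot r$ are slow by (13). So is $w$, because $w,\dots,w^{(10)}$ are linear functions of $x$. Hence $u$, $\dot u$ and $\lambda$ are slow. The transport frame is slow by induction on the order of differentiation in $\dot{\bar u}=-(\dot u\cdot\bar u)u$. Thus $N^*$ is slow, and Proposition 3 applies.

On $[t_n,t_{n+1}]$ we have $|(e^{-\mathrm i\phi})^{(j)}|\le C|\varphi_n|\epsilon^{-j}$ for $1\le j\le10$. Consider Leibniz's formula for $Z^{(j)}$. The term in which $N^*$ is not differentiated is $O(\epsilon^{1-j})$ by Proposition 3. Since $h\le\epsilon$, this term and all the others are $O(h^{1-j})$. So $Z$ is slow, and

$$|Z_2^{(j)}|\le C\epsilon h^{-j}\qquad(0\le j\le10).$$

Now

$$f=e^{\mathrm i\phi}\Big[Z_1\Big(\frac{e^{\mathrm i\mu\cos\theta}}{J_0}-1\Big)+Z_2\Big(\frac{\cos\theta\,e^{\mathrm i\mu\cos\theta}}{J_1}-\mathrm i\Big)\Big].$$

The two parentheses, with their first two derivatives, are $O(\mu)$ and $O(1/\mu)$ respectively. Since $\epsilon=\mu^2$ and the transport frame is slow,

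$$|\partial_t^j\partial_\theta^lf|\le C\mu h^{-j}\qquad(j\le10,\ l\le2).\tag{E.3}$$

In particular $|F|\le C$. Together with (E.2), this gives $1/B_0\le\tau\le B_0$ for a constant $B_0$.

The law (19) yields

$$\tan\big(\tilde\theta(t)/2\big)=e^{-2t/\epsilon}\tan\big(\tilde\theta(0)/2\big),$$

as computed in [1, proof of Proposition 4]. Since $v\cdot\bar\jmath=0$ and $\tilde\theta(0)\le3$,

$$|v_2|+|d|\le C\tilde\theta(0)e^{-2t/\epsilon}.\tag{E.4}$$

**Step 3: removal of the oscillation.** We use a higher-order averaging corrector, a classical device [13]. Define $\xi_1,\dots,\xi_{10}$, periodic with zero mean in $\theta$, by

$$\partial_\theta\xi_1=Df,\qquad\partial_\theta\xi_{j+1}=(H-\partial_t)\xi_j.$$

Each right-hand side has zero mean, so these functions are well defined. Since $H$ is slow, (E.3) and induction give

$$|\partial_t^l\xi_j|\le C\mu h^{1-j-l}\qquad(j+l\le11).$$

Let superscripts $[1]$ and $[2]$ denote the first two blocks. We have $\xi_1^{[1]}=0$ and $\partial_\theta\xi_{j+1}^{[1]}=k_p\xi_j^{[2]}-\partial_t\xi_j^{[1]}$. A second induction gives the better bound $|\partial_t^l\xi_j^{[1]}|\le C\mu h^{2-j-l}$.

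Set $\xi(t)=\sum_{j=1}^{10}\nu^{-j}\xi_j(t,\nu t)$. Since $\nu h\ge1$,

$$|\xi|\le C\mu/\nu\le C\epsilon^{7/4},\qquad|\xi^{[1]}|\le C\mu/\nu^2.\tag{E.5}$$

Differentiating the sum gives

$$\dot\xi=H\xi+Df-\nu^{-10}(H-\partial_t)\xi_{10}.$$

The last term is $O(\mu(\nu h)^{-10})=O(\mu/\nu^2)$. Subtract this equation from (E.1) and use (E.4). Variation of constants gives

$$|x-\xi|\le\big(C_0|x(0)|+C\epsilon\big)e^{-ct}+C\mu/\nu^2.\tag{E.6}$$

For $\rho$ and $\epsilon$ small, (E.5) and (E.6) imply $|x|\le\rho_1/2$. The solution therefore exists, with all these estimates, for all $t\ge0$. Since $\mu\ge\nu^{-2/5}$, we have $h^3\le\mu/\nu^2$. By (13),

$$|p-q(Vt)|\le Ce^{-ct}+C\mu/\nu^2,\qquad\big||v|-V\big|\le Ce^{-ct}+C\epsilon^{7/4}.$$

**Step 4: input bounds.** By (12), (17) and (E.3), each of the time functions $X=\lambda,\hat n,L\hat n$ satisfies

$$|X|\le C,\qquad|\dot X|\le C/\epsilon,\qquad|\ddot X|\le C\mu\nu^2.\tag{E.7}$$

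By (E.2), $\tau$ and $\bar{\mathcal B}$ are smooth functions of these quantities and of $v$, evaluated on a fixed compact set. Since $|\dot v|\le C$, we first get $|\dot\tau|+|\bar\omega|+|\omega|\le C/\epsilon$.

Differentiating (2) then gives $|\ddot v|\le C/\epsilon$, so $v$ also satisfies (E.7). As $\epsilon^{-2}\le\mu\nu^2$, it follows that $|\dot{\bar\omega}|\le C\mu\nu^2$, and then from (19) that $|\dot\omega|\le C\mu\nu^2$. Hence

$$|\omega|\le C\Omega/K,\qquad|\dot\omega|\le C\Lambda/K^2.$$

Fix $K\ge\max(1,C)$, and then take $\Omega_0$ large enough for $\epsilon$ to be small. The flight is admissible, and

$$\mu/\nu^2=\max\big(\epsilon^{7/2},K^2\epsilon/\Lambda\big)\le K^{7/2}E(\Omega,\Lambda).\qquad\square$$

## Appendix F. Proofs of Propositions 4 and 5

**Proposition 4.** We move the lift away from zero in two rounds of local perturbations. This is an elementary form of Donaldson's quantitative transversality argument [14].

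Let $\epsilon=K/\Omega$, and define $r$ as in Section 4.1 with $h=\epsilon$. Take a smooth $\chi$ supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Set

$$p=r+\sum_{n\in\mathbb Z}\zeta_n,\qquad\zeta_n(t)=\tfrac12(t-n\epsilon)^2\chi(t/\epsilon-n)\,d_n,$$

where $d_n\perp\dot r(n\epsilon)$ and $|d_n|\le\epsilon$. Then $|(p-r)^{(j)}|\le C\epsilon^{3-j}$ for $j\le4$. The vector $S=\dot p\times(\ddot p-g)$ satisfies $|\dot S|\le C$ and $|\ddot S|\le C/\epsilon$. On $I_n=\{|t-n\epsilon|\le\epsilon/2\}$,

$$S=X_n+\dot r(n\epsilon)\times d_n+O(\epsilon^2),\qquad X_n=\dot r\times(\ddot r-g+\ddot\zeta_{n-1}+\ddot\zeta_{n+1}).$$

The curve $X_n(I_n)$ has length at most $C\epsilon$. For $0<a'\le1$, its $a'\epsilon$-neighborhood is covered by $C/a'$ balls of radius $2a'\epsilon$. It therefore meets any plane in a set of area at most $Ca'\epsilon^2$. On the other hand, for $0<a\le1$, the vectors $-\dot r(n\epsilon)\times d_n$ with $|d_n|\le a\epsilon$ fill a disc of area at least $ca^2\epsilon^2$. So, given $d_{n\pm1}$, some $d_n$ with $|d_n|\le a\epsilon$ achieves

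$$|X_n+\dot r(n\epsilon)\times d_n|\ge ca^2\epsilon\quad\text{on }I_n.$$

First make this choice for even $n$, with $a=1$ and the odd-indexed vectors set to zero. Then make it for odd $n$, with a small constant $a$. The second round changes the even-indexed $X_n$ by at most $Ca\epsilon$. Consequently $|S|\ge c\epsilon$ everywhere when $\epsilon$ is small.

Let $F=\ddot p-g+\kappa|v|v$, so that $S=v\times F$. By (3), $c\le|F|\le C$. Then $\tau=|F|$, $\imath=F/|F|$, $\jmath=S/|S|$ and $k=\imath\times\jmath$ define a solution of (2) with $v_2=0$ and $v\cdot k=|S|/|F|>0$. The first two derivatives of this frame are $O(\epsilon^{-1})$ and $O(\epsilon^{-2})$. The flight is admissible for a large constant $K$. $\square$

**Proposition 5.** Let $p=q(Vt)$, $u=q'(Vt)$ and

$$F=\ddot p-g+\kappa Vv,\qquad G=\ddot p-g+(c_y/m)Vv.$$

Both vectors have a component of at least $c$ along $u$. Build $\phi$ by (16) from $N^*=\Pi_uG$, with $\epsilon=K/\Omega$, and let $\hat b=\mathrm ie^{\mathrm i\phi}\in u^\perp$. Proposition 3 gives $G\cdot\hat b=O(\epsilon)$. Hence

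$$\jmath:=\frac{\Pi_G\hat b}{|\Pi_G\hat b|}=\hat b+O(\epsilon),\qquad v_2=O(\epsilon).$$

Since $G\cdot\jmath=0$, we have $(F\cdot\jmath)\jmath=(\kappa-c_y/m)Vv_2\,\jmath=v_2\bar{\mathcal O}$. Thus (2) holds with $\tau\imath=\Pi_\jmath F$, and $c\le\tau\le C$. The frame is a smooth function of $(F,G,\hat b)$, whose first two derivatives are $O(\epsilon^{-1})$ and $O(\epsilon^{-2})$. The flight is admissible for a large constant $K$. $\square$
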